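\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{Switch Along the Flow: An Elementary Proof of Feasibility\\ for Gaussian Mixture Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Gaussian Mixture Model (GMM) can be steered to another by a density-weighted average of the Gaussian Schr\"odinger Bridge policies between their components. This is the main theorem of Rapakoulias, Pedram, Liu, Zhu and Tsiotras. The usual argument checks that the mixture density solves a Fokker--Planck--Kolmogorov equation, after which a further theorem is needed to identify this solution with the law of the state. We give a direct proof that needs neither step. A particle follows a randomly chosen component policy until time $s$ and the mixture policy afterwards. Differentiating in $s$, with the noise path held fixed, shows that its final law does not depend on the switching time. Beyond elementary probability, the only tool is the differentiability of solutions of ordinary differential equations in their initial data. The same proof covers zero noise, degenerate noise and linear time-varying dynamics.
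\end{abstract}

\section{Introduction and Background}

Moving one probability distribution onto another is a basic task in optimal transport, generative modeling and stochastic control \citep{BB,Leonard,CGP,Lipman}. Given distributions $\rho_0,\rho_1$ on $\R^d$ and a noise level $\epsilon\ge0$, the \emph{Schr\"odinger Bridge} (SB) problem asks for the cheapest way of doing so by feedback:
\begin{equation}\label{SB}
\min_{u\in\mathcal U}\; J(u)\triangleq\E\left[\int_0^1\|u_t(x_t)\|^2\,\dd t\right],
\quad\text{s.t.}\quad
\begin{cases}
\dd x_t=u_t(x_t)\,\dd t+\sqrt\epsilon\,\dd w_t,\\
x_0\sim\rho_0,\quad x_1\sim\rho_1.
\end{cases}
\end{equation}
Here $w$ is a Brownian motion independent of $x_0$, and $\mathcal U$ is the class of adapted policies of finite energy. A policy in $\mathcal U$ is \emph{feasible} if it meets the constraints. Its \emph{probability flow} is the family of laws of $x_t$.

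Suppose that $\rho_0$ and $\rho_1$ are \emph{Gaussian Mixture Models} (GMMs). \citet[Theorem~1]{GMMflow} join each initial component to each terminal component by a Gaussian bridge, and average the resulting policies with weights proportional to their densities. Their theorem states that the average is feasible, and that its probability flow is the mixture of the Gaussian flows.

Their argument adds up the \emph{Fokker--Planck--Kolmogorov} (FPK) equations of the components. This short calculation shows that the mixture density is \emph{a} solution of the closed-loop FPK equation. To conclude that it is the law of the state, one also needs uniqueness for that equation or a superposition principle, a step they leave implicit. Suitable theorems exist, but they hold most of the difficulty: the noise may be degenerate, and the policy is unbounded and need not be globally Lipschitz (Appendix~\ref{app:example}).

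This paper compares trajectories, so that no equation for the density has to be derived or shown to have a unique solution. Its \textbf{main contributions} are:
\begin{enumerate}
\item We prove the theorem for every $\epsilon\ge0$ and every coupling of the mixture weights, by the chain rule, Fubini's theorem and bounded convergence. The proof uses no It\^o formula, no second derivative and no compactness argument for measures. It also gives existence and pathwise uniqueness of the closed-loop state.
\item We obtain the result for \emph{Linear Time-Varying} (LTV) dynamics from the same lines, with no rank condition on the noise. The cost bound and a multi-marginal version follow.
\end{enumerate}

\section{Preliminaries}

\subsection{Schr\"odinger Bridges with Gaussian Marginals}

The mixture policy is defined through the densities of the components. All boundary covariances are therefore positive definite, as the formulas of \citet{GMMflow} also require. The building block is the Gaussian SB (GSB).

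\begin{proposition}[{\citealp[Theorem~3]{Bunne}}]\label{prop:GSB}
Let $\rho_0=\N(\mu_0,\Sigma_0)$ and $\rho_1=\N(\mu_1,\Sigma_1)$, and put
\[
G=\Sigma_0^{-1/2}\Big[\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}+\tfrac{\epsilon^2}{4}I\big)^{1/2}-\tfrac\epsilon2I\Big]\Sigma_0^{-1/2}\succ0,
\qquad P_t=(1-t)I+tG.
\]
With $\mu_t=(1-t)\mu_0+t\mu_1$, the optimal policy in \eqref{SB} is
\[
u_t(x)=(G-I)P_t^{-1}(x-\mu_t)+\mu_1-\mu_0.
\]
\end{proposition}

The gain is usually written as $S_t^\top\Sigma_t^{-1}$. Since $G\Sigma_0G+\epsilon G=\Sigma_1$, those matrices factor as $S_t^\top=(G-I)(\Sigma_0P_t+\epsilon tI)$ and $\Sigma_t=P_t(\Sigma_0P_t+\epsilon tI)$, which gives the form above. For $\epsilon=0$ it is the velocity field of the classical Gaussian displacement interpolation.

Proposition~\ref{prop:GSB} serves only to identify the inputs of the main theorem. All that the proof takes from it is that the policy is affine in $x$, with coefficients continuous on $[0,1]$.

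\subsection{Affine Policies for Linear Systems}\label{sec:affine}

More generally, let $A_t,B_t,D_t$ be continuous matrix functions of compatible sizes, and consider
\begin{equation}\label{LTV}
\dd x_t=A_tx_t\,\dd t+B_tu_t(x_t)\,\dd t+D_t\,\dd w_t.
\end{equation}
By a \emph{component} we mean a nondegenerate Gaussian initial law together with an affine policy whose coefficients are continuous in $t$. Every GSB is a component, with $A_t=0$, $B_t=I$ and $D_t=\sqrt\epsilon I$.

By variation of constants, the state of a component is $M_tx_0$ plus an independent Gaussian vector, where $M_t$ is the invertible fundamental matrix of the closed loop. Its law is thus a nondegenerate Gaussian for every $t\in[0,1]$, with mean and covariance continuous in $t$.

\section{Feasibility of Mixture Policies}

\subsection{Gaussian Mixture Schr\"odinger Bridge}

Consider Problem \eqref{SB} with the boundary distributions
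\begin{equation}\label{GMM}
\rho_0=\sum_{i=1}^{N_0}\alpha_0^i\,\N(\mu_0^i,\Sigma_0^i),
\qquad
\rho_1=\sum_{j=1}^{N_1}\alpha_1^j\,\N(\mu_1^j,\Sigma_1^j).
\end{equation}
Write $u_{t|ij}$, $\rho_{t|ij}$ and $J_{ij}$ for the policy, density and cost of the GSB from the $i$-th initial Gaussian to the $j$-th terminal one. The following is Theorem~1 of \citet{GMMflow}, with well-posedness made explicit.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge0$, and let $\lambda_{ij}\ge0$ satisfy $\sum_j\lambda_{ij}=\alpha_0^i$ for all $i$ and $\sum_i\lambda_{ij}=\alpha_1^j$ for all $j$. Define
\begin{equation}\label{mix}
\rho_t(x)=\sum_{i,j}\lambda_{ij}\rho_{t|ij}(x),
\qquad
u_t(x)=\sum_{i,j}\frac{\lambda_{ij}\rho_{t|ij}(x)}{\rho_t(x)}\,u_{t|ij}(x).
\end{equation}
Under the policy $u$, the state equation in \eqref{SB} with $x_0\sim\rho_0$ has a pathwise unique strong solution, and $x_t\sim\rho_t$ for every $t\in[0,1]$. The policy is feasible for Problem \eqref{SB} with the boundary distributions \eqref{GMM}.
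\end{theorem}

The idea of the proof is as follows. Draw a pair $(i,j)$ with probability $\lambda_{ij}$, follow that bridge until time $s$, and use the mixture policy from $s$ to $t$. For $s=t$ the final state has law $\rho_t$, while for $s=0$ it is the closed-loop state $x_t$. Delaying the switch by $\dd s$ displaces the particle by $(u_{s|ij}-u_s)\,\dd s$; the noise is the same in both cases and cancels. By \eqref{mix}, this displacement has mean zero given the current position. Its effect at time $t$ is linear in the displacement, with a coefficient determined by that position and the future noise. The effect therefore has mean zero as well.

Once the flow is known, the cost bound of \citet[Theorem~2]{GMMflow} follows by their convexity argument.

\begin{theorem}\label{thm:cost}
The policy of Theorem~\ref{thm:main} satisfies $J(u)\le\sum_{i,j}\lambda_{ij}J_{ij}$.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs.

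\subsection{Linear Dynamics and Multi-Marginal Problems}

Neither the optimality of the components nor their indexing by pairs plays any role.

\begin{theorem}\label{thm:LTV}
Take finitely many components of \eqref{LTV}, with policies $u_{t|k}$, densities $\rho_{t|k}$ and costs $J_k$, and weights $\lambda_k\ge0$ summing to one. Define $\rho_t$ and $u_t$ by \eqref{mix}, with $k$ in place of $(i,j)$. Then \eqref{LTV} with $x_0\sim\rho_0$ has a pathwise unique strong solution, $x_t\sim\rho_t$ for all $t$, and $J(u)\le\sum_k\lambda_kJ_k$. This remains true if the coefficients of the system and of the policies have finitely many jumps in time.
\end{theorem}

For momentum bridges, the state is a position--velocity pair and the noise acts on the velocity only. A label $k=(i_1,\dots,i_M)$ selects one Gaussian from each of $M$ prescribed position marginals, and component $k$ passes through these Gaussians at the prescribed times. Suppose that, for all $j$ and $l$, the sum $\sum_{k:\,i_j=l}\lambda_k$ is the weight of the $l$-th Gaussian in the $j$-th marginal. Integrating the velocity out of $\rho_t$ then shows that the mixture policy meets all $M$ constraints. This recovers Theorems~3 and~4 of \citet{GMMflow} for conditional bridges satisfying the hypotheses of Theorem~\ref{thm:LTV}.

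\section{Related Work}

Representing a mixture of diffusions by one diffusion goes back at least to \citet{Brigo} in one dimension, and is treated in general by \citet[Theorem~1]{Peluchetti}. The noiseless version underlies flow matching \citep{Lipman}. These works and \citet{GMMflow} rely on the linearity of the forward equation. So do the recent treatments of Gaussian mixture bridges by \citet{Ganguly} and \citet[Proposition~1]{Huang}. The process with a random label that we use is the lifted process of \citet{Ganguly}; see also \citet{DJZ}.

We know of three ways to obtain a complete proof from the literature. The first supplements the FPK calculation with a uniqueness theorem for probability solutions \citep[Chapter~9]{BKRS}. The second supplements it with pathwise uniqueness and the superposition principle \citep{Figalli,Trevisan}. The third combines pathwise uniqueness with the mimicking theorem of \citet[Corollary~3.7]{BS}, which removes the boundedness and nondegeneracy assumptions of \citet{Gyongy}. The first rests on the theory of parabolic equations with unbounded coefficients, and the other two on approximation and tightness of laws on path space. These theorems are far more general than ours. The simplification here is that, for mixture policies, the two steps of Appendix~\ref{app:main} replace both the FPK calculation and the general theorem.

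The ingredients of those steps have a history. The derivative in the switching time is the formula of \citet{Alekseev} and \citet{Grobner}. \citet[Proposition~2.1]{Hudde} state it with a test function. \citet[equation~(1.18)]{DS} give it for diffusions with a common noise term and coefficients with bounded derivatives, and \citet{Benton} use it to bound errors in flow matching.

When $\epsilon=0$, our argument is a form of the classical duality proof of uniqueness for the continuity equation \citep[Section~8.1]{AGS}. When $\epsilon>0$, classical duality first averages the transported test function over the noise, and then needs second derivatives and bounds for a backward Kolmogorov equation. We differentiate before averaging, and replace all such bounds by a time-reversed version of localization by stopping times. Our contribution is this combination, which we have not seen used to prove the mixture theorem.

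\section{Conclusion and Limitations}

The Gaussian mixture policy is feasible because the time at which a particle forgets its label does not affect its law. Proving this takes first-order calculus along each noise path and the independence of the noise increments. The method depends on the noise being additive, and on the averaged drift being continuously differentiable in the state with linear growth. The latter properties are automatic for finite mixtures of nondegenerate components. They need not hold for continuous mixtures, so we do not claim the separate extension in Theorem~5 of \citet{GMMflow}. Nor do we treat momentum bridges with singular phase-space covariances.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app:proofs}

We work with finitely many components of \eqref{LTV}, indexed by $k$, and write
\[
\eta_t=\int_0^tD_s\,\dd w_s,\qquad
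b_{t|k}(x)=A_tx+B_tu_{t|k}(x),\qquad
b_t(x)=A_tx+B_tu_t(x).
\]
For Theorems~\ref{thm:main} and~\ref{thm:cost}, read $k=(i,j)$, $\eta=\sqrt\epsilon\,w$ and $b=u$. The noise $\eta$ has continuous paths and independent increments, and the definition \eqref{mix} gives
\begin{equation}\label{balance}
\rho_t\,b_t=\sum_k\lambda_k\,\rho_{t|k}\,b_{t|k}.
\end{equation}

\subsection{The Closed-Loop Flow}\label{app:flow}

We use one textbook fact \citep[Chapter~V, Theorem~3.1, with Gronwall's inequality for global existence]{Hartman}.

\begin{quote}
Let $c_t(y)$ and its $y$-derivative be continuous on $[0,1]\times\R^d$, with $\|c_t(y)\|\le C(1+\|y\|)$. Through each point $(s,y)$ passes exactly one solution $t\mapsto\Psi_{s,t}(y)$ of $\dot y=c_t(y)$. It is defined on all of $[0,1]$, and $\Psi$ is $C^1$ in $(s,t,y)$.
\end{quote}

The weights $\lambda_k\rho_{t|k}/\rho_t$ lie in $[0,1]$. By Section~\ref{sec:affine}, they and their spatial gradients are continuous in $(t,x)$. Since each $b_{t|k}$ is affine, $b$ satisfies the hypotheses above, and so does $c_t(y)=b_t(y+\eta_t)$ for each fixed noise path. Subtracting $\eta$ from the state therefore shows that
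\begin{equation}\label{closed}
x_t=x+\int_s^tb_r(x_r)\,\dd r+\eta_t-\eta_s
\end{equation}
has the unique solution $\Phi_{s,t}(x)\triangleq\Psi_{s,t}(x-\eta_s)+\eta_t$, and that $\Phi_{t,s}$ is the inverse of $\Phi_{s,t}$.

For $s\le t$, equation \eqref{closed} shows that $\Phi_{s,t}$ depends on the noise only through its increments on $[s,t]$. This dependence is continuous by Gronwall's inequality, hence measurable. In particular, $x_t=\Phi_{0,t}(x_0)$ is the pathwise unique strong solution of the closed-loop equation.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Independently of the noise, draw a label $\kappa$ with $\mathbb P(\kappa=k)=\lambda_k$ and a point $z_0$ with conditional law $\rho_{0|\kappa}$. Let $z$ follow that component: $\dd z_s=b_{s|\kappa}(z_s)\,\dd s+\dd\eta_s$. Then $(\kappa,z_s)$ has joint density $\lambda_k\rho_{s|k}(x)$, so $z_s\sim\rho_s$.

Put $e_s=b_{s|\kappa}(z_s)-b_s(z_s)$. Linear growth gives $\sup_s\E\|e_s\|<\infty$. By \eqref{balance}, every bounded measurable vector field $\varphi$ satisfies
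\begin{equation}\label{centered}
\E\big[\varphi(z_s)\cdot e_s\big]=\int_{\R^d}\varphi\cdot\Big(\sum_k\lambda_k\rho_{s|k}b_{s|k}-\rho_sb_s\Big)\dd x=0.
\end{equation}

Since $z_0\sim\rho_0$, we may take $x_0=z_0$. Fix $t\in[0,1]$ and a compactly supported $C^1$ function $f$. For $0\le s\le t$, set
\[
g_s=f\circ\Phi_{s,t},\qquad F(s)=g_s(z_s).
\]
Then $F(0)=f(x_t)$ and $F(t)=f(z_t)$. We show that these have the same mean.

\textbf{Step 1: differentiate in the switching time.}
Fix the noise path. The function
\[
h(s,y)=g_s(y+\eta_s)=f\big(\Psi_{s,t}(y)+\eta_t\big)
\]
is $C^1$ and is constant along solutions of $\dot y=b_s(y+\eta_s)$. Hence $\partial_sh=-\nabla h\cdot b_s(y+\eta_s)$. The curve $z_s-\eta_s$ is $C^1$ with velocity $b_{s|\kappa}(z_s)$, and $F(s)=h(s,z_s-\eta_s)$. By the chain rule, $F$ is $C^1$ and
\begin{equation}\label{derivative}
F'(s)=\nabla g_s(z_s)\cdot e_s.
\end{equation}

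\textbf{Step 2: average.}
To ensure integrability, define for $R>0$
\[
L_s=\sup_{s\le r\le t,\;x\in\R^d}\|\nabla g_r(x)\|,
\qquad
I_R=\int_0^t\mathbf 1_{\{L_s\le R\}}\,F'(s)\,\dd s.
\]
On each noise path $L_0$ is finite, because $\nabla g_r(x)$ is continuous in $(r,x)$ and vanishes outside the compact set $\{(r,\Phi_{t,r}(y)):0\le r\le t,\ y\in\operatorname{supp}f\}$.

The vector field $\mathbf 1_{\{L_s\le R\}}\nabla g_s$ is bounded by $R$. It depends only on the noise increments after time $s$, so it is independent of $(\kappa,z_s)$. Conditioning on those increments and applying \eqref{centered} and \eqref{derivative}, we find that the integrand of $I_R$ has mean zero for each $s$. It is dominated by $R\|e_s\|$, so Fubini's theorem gives $\E[I_R]=0$.

Since $L_s$ is nonincreasing in $s$, the set $\{s:L_s\le R\}$ is an interval, possibly empty. Thus $I_R$ is a difference of two values of $F$, and $|I_R|\le2\sup|f|$. Moreover, $I_R=F(t)-F(0)$ as soon as $R\ge L_0$. Bounded convergence yields
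\[
\E[f(z_t)]-\E[f(x_t)]=\lim_{R\to\infty}\E[I_R]=0.
\]
As $f$ was arbitrary, $x_t\sim\rho_t$.

Finally, the row and column sums of $\lambda$ make $\rho_t$ equal to the two mixtures \eqref{GMM} at $t=0$ and $t=1$. The control $u_t(x_t)$ is adapted. Its energy is finite, because $u$ has linear growth and the second moments of $\rho_t$ are bounded. Hence $u$ is feasible. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Convexity of the squared norm gives $\rho_t\|u_t\|^2\le\sum_k\lambda_k\rho_{t|k}\|u_{t|k}\|^2$ at every point. Integrate over $x$ and $t$, and use $x_t\sim\rho_t$. \qed

\subsection{Proof of Theorem~\ref{thm:LTV}}

For continuous coefficients, this is what Appendices~\ref{app:flow}--\ref{app:cost} prove. If there are jumps, apply that case successively on the closed intervals between them, using one-sided limits of the coefficients at the endpoints. At the start $s$ of each interval, the laws $\rho_{s|k}$ are nondegenerate Gaussians. The state is independent of the later noise increments, and it has law $\sum_k\lambda_k\rho_{s|k}$ by induction. The cost bounds on the intervals add up. \qed

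\subsection{A Mixture Policy That Is Not Globally Lipschitz}\label{app:example}

This example is not needed for the proofs. It shows that results assuming a bounded derivative of the drift do not cover Theorem~\ref{thm:main}.

Let $d=2$ and $\epsilon\ge0$. Take two centered initial Gaussians of equal weight, with covariances $\operatorname{diag}(1,\frac12)$ and $\operatorname{diag}(\frac12,1)$, and the terminal law $\N(0,(1+\epsilon)I)$. The two matrices $G$ of Proposition~\ref{prop:GSB} are $\operatorname{diag}(1,\gamma)$ and $\operatorname{diag}(\gamma,1)$, where $\gamma>1$ solves $\gamma^2/2+\epsilon\gamma=1+\epsilon$. At $x=(p,q)$, the first coordinate of $u_0(x)$ is
\[
\frac{(\gamma-1)\,p}{1+\exp\big((p^2-q^2)/2\big)}.
\]
Its $q$-derivative on the diagonal $p=q$ equals $(\gamma-1)p^2/4$, which is unbounded.

\end{document}
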